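\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\la{\langle}
\def\ra{\rangle}
\def\h{\hfill$\square$}
\def\ord{\mathop{\rm ord}\nolimits}
\def\Sol{{\rm Sol}(P)}
\def\loc{{\rm loc}(P)}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf THE LOCAL SOLUTIONS OF A FERMAT-TORRICELLI PROBLEM WITH WEIGHTS OF BOTH SIGNS FORM A SET OF DIMENSION AT MOST ONE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent\textbf{Abstract.} We ask how large the solution set of the Fermat-Torricelli problem in $\R^n$ can be when some weights are negative. For all data and in every dimension, the local solutions form a finite union of points and analytic arcs. The algebraic continuation of each arc passes through at least three of the given points, infinity being counted as one of them. In contrast, the largest possible dimension of the stationary point set is $n-2$ for $n\ge3$. In the plane we find all problems with infinitely many stationary points. In $\R^3$ we show that an arc of local solutions is circular or straight unless its continuation meets itself at a given point or at infinity.}

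\medskip
\noindent{\bf Key words.} Nonconvex location problem, attraction and repulsion, local solution set, stationary point set, Ptolemy's inequality.

\section{Introduction and Problem Formulation}

The Fermat-Torricelli problem with positive weights has a very simple solution set. It is a single point, except that it may be a segment when the given points are collinear. Negative weights model sites that should be kept at a distance, and they destroy the convexity behind this fact. The resulting planar problem was studied by Drezner and Wesolowsky \cite{DW} and by Chen, Hansen, Jaumard and Tuy \cite{CHJT}. For three points with arbitrary weights, see \cite{JK}.

\medskip
An, Nam and Yen \cite{ANY} replaced the points by closed convex sets and minimized
\begin{equation}\label{sets}
\sum_i\alpha_i d(x;\Omega_i)-\sum_j\beta_j d(x;\Theta_j)\qquad(\alpha_i,\beta_j>0)
\end{equation}
over a closed convex set. For two targets they compared the solution set, the local solution set, the stationary point set and the critical point set,
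$$\Sol\subset\loc\subset S(P)\subset S_0(P).$$
Their examples, which use segments as targets, show that these sets can all differ and that $\loc$ can have interior points. This suggests a question. \emph{How large can the four sets be when the targets are points, so that degeneracy can come only from cancellation between attraction and repulsion?} We know of no earlier treatment of it.

\medskip
Let $n\ge2$, let $a_1,\ldots,a_m\in\R^n$ be distinct points, called \emph{sites}, and let $w_1,\ldots,w_m$ be nonzero real numbers. We consider the problem
$$(P)\hspace{2cm}\min\Big\{f(x):=\sum_{i=1}^m w_i\|x-a_i\|\;\Big|\;x\in\R^n\Big\}.$$
Away from the sites, both $S(P)$ and $S_0(P)$ coincide with $\{x\mid\nabla f(x)=0\}$, and this is all we need to know about them.

\medskip
Our main result is that the largest possible dimension of $\Sol$ and of $\loc$ is $1$, whatever $n$ is, while that of $S(P)$ and of $S_0(P)$ is $\max\{1,n-2\}$. We also study the shape of the arcs that occur. In the plane they are circular or straight, and they exist only if all the sites lie on the same circle or line. In $\R^3$ we prove that arcs of local solutions are circular or straight under one additional hypothesis. We have not been able to remove that hypothesis, or to classify the arcs for $n\ge4$.

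\medskip
The closest earlier work in method is by Enciso and Peralta-Salas \cite{EP}. They proved that a Coulomb potential $\sum q_i\|x-a_i\|^{-1}$ in $\R^3$ has finitely many critical points in the region where $\sum q_i\|x-a_i\|^{-3}\ne0$. Their proof continues a critical arc to a compact Riemann surface, lifts it to a quadric, and uses the reality of the sites to exclude poles at nonreal points. We use all three devices. Two further issues arise here. First, the analogue of their exceptional sum might vanish along the arc. We exclude this by an identity of higher order which holds at every local minimizer other than a site, however degenerate (Lemma~\ref{higher}). Second, our curves can pass through the sites, and arcs of minimizers do exist. Our structural results come from counting these passages.

\medskip
Section 2 collects the notation and the tools. Local solutions are treated in Section 3 and stationary points in Section 4. Section 5 deals with the cases $n=2$ and $n=3$.

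\section{Preliminaries}

The four sets above are semialgebraic. Every semialgebraic set is a finite disjoint union of analytic submanifolds, each the image of an open cube under a semialgebraic analytic diffeomorphism \cite[Proposition 2.9.10]{BCR}. Its dimension is the largest dimension of these pieces. By an \emph{arc} we mean a nonconstant semialgebraic analytic map $\gamma:(0,1)\to\R^n$ that avoids the sites, or its image. Thus every infinite semialgebraic set contains an arc.

\medskip
Equip $E=\R\times\R^n\times\R$ and its complexification $E_\C$ with the nondegenerate bilinear form
$$[(s,x,t),(s',x',t')]:=st'+ts'-2\la x,x'\ra,$$
where $\la\cdot,\cdot\ra$ is also extended bilinearly. Put
$$\hat x:=(1,x,\la x,x\ra),\qquad e_i:=\hat a_i\ \ (1\le i\le m),\qquad a_0:=\infty,\qquad e_0:=(0,0,1).$$
Then $[\hat x,\hat y]=\|x-y\|^2$ and $[e_0,\hat x]=1$ for $x,y\in\R^n$.

A nonzero vector $v$ is \emph{null} if $[v,v]=0$. The null lines of $E$ correspond to the points of $\R^n\cup\{\infty\}$. Two distinct ones are never orthogonal, so any three are linearly independent, as their Gram determinant shows. For $k\ge1$, the null lines in a $(k+2)$-dimensional subspace of $E$ spanned by null vectors form a \emph{generalized $k$-sphere}, that is, a $k$-sphere or a $k$-plane completed by $\infty$. For $k=1$ we speak of a \emph{generalized circle}.

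A null vector $v\in E_\C$ is \emph{nonreal} if it is not a multiple of a vector of $E$. In that case
\begin{equation}\label{conj}
[v,\bar v]\ne0.
\end{equation}
Indeed, otherwise the real and imaginary parts of $v$ would be orthogonal to themselves and to each other, and hence linearly dependent.

\medskip
Let $\gamma$ be a \emph{stationary arc}, that is, an arc on which $\nabla f=0$. Then $f$ has a constant value $c$ on $\gamma$. Put
$$w_0:=-c,\qquad r_0:=1,\qquad r_i:=\|x-a_i\|\ \ (1\le i\le m),\qquad \lambda_k:=\sum_{i=1}^m w_ir_i^{1-2k},$$
and let $I:=\{i\in\{0,\ldots,m\}\mid w_i\ne0\}$. The restrictions of $x_1,\ldots,x_n,r_1,\ldots,r_m$ to $\gamma$ generate a field of transcendence degree one over $\C$. It is the field of meromorphic functions on a compact connected Riemann surface $Y$, and rational identities valid on $\gamma$ remain valid on $Y$. With $\Phi:=\hat x$ we have $r_i^2=[e_i,\Phi]$ and
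\begin{equation}\label{first}
\sum_{i\in I}\frac{w_i}{r_i}\,e_i=\lambda_1\Phi .
\end{equation}
The first component of \eqref{first} is the definition of $\lambda_1$, and the middle one is the equation $\nabla f=0$. The last one follows from these, from $f=c$, and from $\|a_i\|^2=r_i^2+2\la a_i,x\ra-\|x\|^2$.

\medskip
For $p\in Y$, let $t$ be a local coordinate vanishing at $p$, and let $\nu_p\le0$ be the least order at $p$ of the components of $\Phi$. The value $v_p$ of $t^{-\nu_p}\Phi$ at $p$ is a null vector. The lines $\C v_p$ form an irreducible projective curve $C$, invariant under conjugation, which we call the \emph{continuation} of $\gamma$. If $v_p$ is a multiple of $e_i$, we say that $p$ \emph{lies over} $a_i$ and that $C$ \emph{passes through} $a_i$.

Let $N:=-\sum_p\nu_p$. This number is positive because $x$ is not constant. The orders of a nonzero meromorphic function add up to zero, so
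\begin{equation}\label{bezout}
\sum_{p\in Y}\big(\ord_p[b,\Phi]-\nu_p\big)=N\quad\mbox{whenever } b\in E_\C \mbox{ and } [b,\Phi]\not\equiv0,
\end{equation}
and all the terms are nonnegative. For $i\in I$ define
$$\sigma_i(p):=\ord_pr_i-\frac{\nu_p}2\ge0,\qquad N_i:=\sum_{p\ {\rm over}\ a_i}\sigma_i(p).$$
Then $\sigma_i(p)>0$ if and only if $[e_i,v_p]=0$. Taking $b=e_i$ in \eqref{bezout} gives
\begin{equation}\label{half}
N_i\le\sum_{p\in Y}\sigma_i(p)=\frac N2 .
\end{equation}

\medskip
Finally, let $o\in\R^n$ be different from the sites, and let $x^*:=o+(x-o)/\|x-o\|^2$ be the inversion with center $o$. It is induced by a linear automorphism of $E$. For every constant $c$ and every $x\ne o$,
\begin{equation}\label{inversion}
f(x)-c=\|x-o\|\Big(\sum_{i=1}^m w_i\|a_i-o\|\,\|x^*-a_i^*\|-c\,\|x^*-o\|\Big).
\end{equation}

\section{Local Solutions in the General Case}

We first extend \eqref{first} to an identity whose right-hand side does not vanish at a local solution.

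\begin{Lemma}\label{higher} Let $x\in\loc$ be different from the sites, and put $w_0=-f(x)$. Then there is an integer $k\ge1$ such that $\lambda_k(x)\ne0$ and
\begin{equation}\label{kth}
\sum_{i=0}^m w_i[e_i,v]^k\,r_i(x)^{1-2k}=\lambda_k(x)\,[\hat x,v]^k\quad\mbox{for every null } v\in E_\C .
\end{equation}
\end{Lemma}
{\bf Proof.} The function $f$ is analytic on the complement of the sites, which is connected. It is not constant there, since it is continuous on $\R^n$ and not differentiable at $a_1$. Hence the Taylor series of $f-f(x)$ at $x$ begins with a nonzero form $T\ge0$ of some even degree $2k\ge2$.

For a form $Q$ of degree $j\ge2$, the mean of $\Delta Q$ over the unit sphere is $j(j+n-2)$ times that of $Q$. Therefore $\Delta^kf(x)=\Delta^kT>0$. On the other hand, for $l\ge1$,
$$\Delta^lf=\kappa_l\lambda_l,\qquad \kappa_l:=\prod_{j=0}^{l-1}(1-2j)(n-1-2j).$$
It follows that $\lambda_k(x)\ne0$ and that $\kappa_1,\ldots,\kappa_k$ are nonzero. Consequently,
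\begin{equation}\label{small}
\lambda_l(x+u)=O(\|u\|^{2k-2l})\qquad(1\le l\le k).
\end{equation}

Fix $y\in\R^n$ and put $D=\|y-x\|^2$ and $x_\tau=x+\tau(y-x)$. For $i\ge1$ we have
$$(1-\tau)\|x-a_i\|^2+\tau\|y-a_i\|^2=\|x_\tau-a_i\|^2+\tau(1-\tau)D.$$
So, as $\tau\to0$, the binomial series gives
\begin{align*}
&\sum_{i=0}^m w_i\sqrt{(1-\tau)r_i(x)^2+\tau[e_i,\hat y]}\\
&\qquad=f(x_\tau)-f(x)+\sum_{l=1}^k\binom{1/2}{l}\big(\tau(1-\tau)D\big)^l\lambda_l(x_\tau)+O(\tau^{k+1}).
\end{align*}
Here $f(x_\tau)-f(x)=O(\tau^{2k})$, and by \eqref{small} the term with index $l<k$ is $O(\tau^{2k-l})$. All these terms are $O(\tau^{k+1})$. Dividing by $\sqrt{1-\tau}$ and setting $s=\tau/(1-\tau)$, we get
$$\sum_{i=0}^m w_i\sqrt{r_i(x)^2+s[e_i,\hat y]}=\binom{1/2}{k}\lambda_k(x)D^ks^k+O(s^{k+1}).$$
Comparing the coefficients of $s^k$ yields \eqref{kth} for $v=\hat y$. This is a polynomial identity in $y$, so it holds for $y\in\C^n$. The multiples of the vectors $\hat y$, $y\in\C^n$, are dense in the irreducible cone $\{v\mid[v,v]=0\}$, and \eqref{kth} follows. \h

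\medskip
The next lemma locates the poles of the coefficient in such an identity. Its treatment of nonreal points is a version, for all orders $k$, of the argument of \cite[Proposition 4.2]{EP}.

\begin{Lemma}\label{poles} Consider a stationary arc, a set $J\subset I$, an integer $k\ge1$ and a meromorphic function $\mu$ on $Y$ such that
\begin{equation}\label{general}
\sum_{i\in J}w_i[e_i,v]^k\,r_i^{1-2k}=\mu\,[\Phi,v]^k\quad\mbox{for every null } v\in E_\C.
\end{equation}
{\rm (i)} If $p$ lies over no $a_i$ with $i\in J$, then $\ord_p\mu\ge(\frac12-2k)\nu_p$.\\
{\rm (ii)} If $p$ lies over $a_i$ with $i\in J$, then $\mu\not\equiv0$ and $\ord_p\mu=(\frac12-2k)\nu_p-(2k-1)\sigma_i(p)$.\\
{\rm (iii)} If $\mu\not\equiv0$, then $(2k-1)\sum_{i\in J}N_i\ge(2k-\frac12)N$.
\end{Lemma}
{\bf Proof.} Choose a null vector $v$ with $[v_p,v]\ne0$. If $v_p$ is nonreal, take $v=\bar v_p$, which is allowed by \eqref{conj}. The right-hand side of \eqref{general} then has order $\ord_p\mu+k\nu_p$. On the left, every term with $[e_i,v_p]\ne0$ has order at least $(\frac12-k)\nu_p$.

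Consider a term with $[e_i,v_p]=0$. If $v_p$ is nonreal, then $[e_i,v]=0$ because $e_i$ is real, and the term disappears. Otherwise $v_p$ is a multiple of $e_i$. In that case $i$ is the only such index and $[e_i,v]\ne0$, so the term has order exactly $(\frac12-k)\nu_p-(2k-1)\sigma_i(p)$. This is smaller than the order of every other term.

Assertions (i) and (ii) follow. Summing them over $p\in Y$ gives (iii). \h

\begin{Theorem}\label{main}{\rm (Dimension of the local solution set)} The following hold for every problem $(P)$.\\[1ex]
{\rm (i)} Along any arc contained in $\loc$ one has $\lambda_1\not\equiv0$ and $\sum_{i\in I}N_i\ge\frac32N$. The continuation of the arc passes through at least three of the points $a_i$, $i\in I$.\\
{\rm (ii)} A hyperplane containing at most one site, or a sphere containing at most two sites, contains only finitely many local solutions.\\
{\rm (iii)} Each of the sets $\Sol$ and $\loc$ is a finite union of points and arcs.
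\end{Theorem}
{\bf Proof.} (i) Lemma~\ref{higher} assigns an integer $k$ to every point of the arc, and some value of $k$ occurs uncountably often. For this value $\lambda_k\not\equiv0$, and by analyticity \eqref{kth} holds along the whole arc. Thus \eqref{general} holds with $J=I$ and $\mu=\lambda_k$. By Lemma~\ref{poles}(iii), some point of $Y$ lies over some $a_i$ with $i\in I$.

By \eqref{first}, Lemma~\ref{poles} also applies with $k=1$ and $\mu=\lambda_1$. Its part (ii) shows that $\lambda_1\not\equiv0$, and its part (iii) then gives $\sum_{i\in I}N_i\ge\frac32N$. By \eqref{half}, at least three of the numbers $N_i$ are positive.

(ii) A hyperplane or an $(n-1)$-sphere has the form $H=\{x\mid[b,\hat x]=0\}$ with $b\in E$, and $[b,e_0]=0$ only for a hyperplane. If $H\cap\loc$ is infinite, it contains an arc. Along this arc $[b,\Phi]\equiv0$, so $[b,v_p]=0$ for all $p\in Y$. By (i), three of the vectors $e_0,\ldots,e_m$ are orthogonal to $b$. This contradicts the assumption on $H$.

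(iii) Suppose that $\loc$ contains a submanifold $M$ of dimension at least two. Pick a point of $M$ which is not a site. A generic hyperplane through this point contains no site and is transversal to $M$ there. It meets $M$ in an infinite set, contrary to (ii). Hence $\loc$ and its semialgebraic subset $\Sol$ have dimension at most one. \h

\begin{Corollary}\label{hull} Every local solution of $(P)$ belongs to the affine hull of the sites.
\end{Corollary}
{\bf Proof.} Let $A$ be the affine hull, and let $\bar x\notin A$ be a local solution. The value $f(x)$ depends only on the projection of $x$ to $A$ and on the distance from $x$ to $A$. Pose the problem with the same sites and weights in $\R^{n+2}\supset\R^n$. All points with the same projection and distance as $\bar x$ are local solutions of this problem. They form a sphere of dimension at least two, contrary to Theorem~\ref{main}. \h

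\medskip
The first example below shows that the dimension one and the number three in Theorem~\ref{main} are attained for every $n$.

\begin{Example}\label{ptolemy}{\rm Let $a_1,a_2,a_3\in\R^n$ be noncollinear and let
$$f(x)=\|a_2-a_3\|\,\|x-a_1\|+\|a_1-a_3\|\,\|x-a_2\|-\|a_1-a_2\|\,\|x-a_3\|.$$
Ptolemy's inequality says that $f\ge0$. Equality holds exactly on the closed circular arc from $a_1$ to $a_2$ which lies on the circumcircle and avoids $a_3$. This arc is $\Sol$.}
\end{Example}

Suppose that the targets in \eqref{sets} are closed balls with distinct centers. Outside the balls, \eqref{sets} differs by a constant from a function of the form $f$. So the local solutions lying outside the targets and in the interior of the constraint set are again covered by finitely many points and arcs. This fails for other targets, and it fails on the boundary of the constraint set.

\begin{Example}{\rm Let $u$ be a unit vector. The function $\|x\|-d(x;[-u,u])$ is nonnegative, and its minimizers form the hyperplane $\la x,u\ra=0$. The same hyperplane is the set of minimizers of $\|x+u\|-\|x-u\|$ over the half-space $\la x,u\ra\ge0$.}
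\end{Example}

\section{Stationary Points in the General Case}

Theorem~\ref{main} depends on minimality, as the following example shows.

\begin{Example}\label{big}{\rm Let $u_1,u_2$ be orthonormal and let
$$f(x)=\|x-u_1\|+\|x+u_1\|-\|x-u_2\|-\|x+u_2\|.$$
If $x$ is orthogonal to $u_1$ and $u_2$, then the four distances are equal and $\nabla f(x)=0$. Thus $S(P)$ contains a subspace of dimension $n-2$.}
\end{Example}

We shall see that this is the extreme case when $n\ge3$. Given a stationary arc, call a nonempty set $J\subset I$ \emph{balanced} if
\begin{equation}\label{balanced}
\sum_{i\in J}\frac{w_i}{r_i}\,e_i=\mu\,\Phi
\end{equation}
for some meromorphic function $\mu$ on $Y$, possibly zero. The set $I$ is balanced by \eqref{first}, and Lemma~\ref{poles} applies to every balanced set with $k=1$. Write
$$J_p:=\{i\in J\mid[e_i,v_p]=0\}.$$

\begin{Proposition}\label{dichotomy} Let $\gamma$ be a stationary arc and let $J$ be balanced.\\[1ex]
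{\rm (i)} If $v_p$ is nonreal and $J_p\ne\emptyset$, then the vectors $e_i$, $i\in J_p$, are linearly dependent. In particular, there are at least four of them, and their span has dimension at least $3$ and at most $n$.\\
{\rm (ii)} If $J_p=\emptyset$ whenever $v_p$ is nonreal, then $\gamma$ and all the points $a_i$, $i\in J$, lie on one generalized circle.
\end{Proposition}
{\bf Proof.} (i) By Lemma~\ref{poles}(i), the right-hand side of \eqref{balanced} has order at least $-\nu_p/2$ at $p$. So do the terms with $i\notin J_p$, and hence so does $\sum_{i\in J_p}(w_i/r_i)e_i$. Each coefficient $w_i/r_i$ in this sum has order less than $-\nu_p/2$, which is impossible for linearly independent vectors.

The remaining claims hold because any three of the $e_i$ are independent, and because the vectors in question belong to $\{v_p,\bar v_p\}^\perp$, which has dimension $n$ by \eqref{conj}.

(ii) For $i\in J$, the hypothesis means that $\sigma_i(p)>0$ only at points over $a_i$. Hence $N_i=N/2$ by \eqref{half}. Parts (ii) and (iii) of Lemma~\ref{poles} now give $\mu\not\equiv0$ and $|J|\ge3$.

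Let $p$ lie over $a_i$ with $i\in J$, and let $[b,e_i]=0$. Pairing \eqref{balanced} with $b$ shows that $\mu[b,\Phi]$ has order at least $-\nu_p/2$ at $p$. Since $\ord_p\mu=-\frac32\nu_p-\sigma_i(p)$, we obtain
$$\ord_p[b,\Phi]-\nu_p\ge\sigma_i(p).$$
If $b$ is orthogonal to three of the vectors $e_i$, $i\in J$, and $[b,\Phi]\not\equiv0$, then \eqref{bezout} gives the contradiction $N\ge3N/2$. So $\Phi$ takes its values in the span of any three of these vectors. In other words, $\gamma$ lies on the generalized circle through any three of the points $a_i$, $i\in J$. All these circles contain $\gamma$, so they coincide. \h

\begin{Theorem}\label{stationary}{\rm (Size of the critical point set)}\\[1ex]
{\rm (i)} If $n\ge3$, then $S_0(P)$ has dimension at most $n-2$.\\
{\rm (ii)} Suppose that the sites do not lie on one generalized circle and that, for $1\le k\le n-2$, no $k+3$ of the points $a_0,\ldots,a_m$ lie on a generalized $k$-sphere. Then $S_0(P)$ is finite for every choice of the weights.
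\end{Theorem}
{\bf Proof.} (i) Suppose that $\nabla f=0$ on a submanifold $M$ of dimension $n-1$. Consider triples $y_1,y_2,y_3\in\R^n$ and the planes $\Pi$ that they span. The triples for which $\Pi$ meets $M$ transversally at some point form a nonempty open set.

Any three of the functions $y\mapsto[e_i,\hat y]$, $0\le i\le m$, are linearly independent. So the determinant of their values at $y_1,y_2,y_3$ is a nonzero polynomial in the triple. We can therefore choose a triple in the above open set for which all these determinants are nonzero. Since $n\ge3$, we can also require that $a_1\notin\Pi$.

The set $\Pi\cap S_0(P)$ is infinite, so it contains a stationary arc. All its vectors $v_p$ and $\bar v_p$ belong to the four-dimensional complex span $W$ of $\{\hat y\mid y\in\Pi\}$. By the choice of $\Pi$, the vectors of $W$ orthogonal to three given $e_i$ form a line. If $v_p$ is nonreal, such a line cannot contain both $v_p$ and $\bar v_p$. Hence $|I_p|\le2$, and $I_p=\emptyset$ by Proposition~\ref{dichotomy}(i). By Proposition~\ref{dichotomy}(ii), the point $a_1$ lies on a generalized circle containing the arc. Then $a_1\in\Pi$, a contradiction.

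(ii) Otherwise there is a stationary arc. By the first assumption and Proposition~\ref{dichotomy}(ii), $I_p\ne\emptyset$ for some nonreal $v_p$. By Proposition~\ref{dichotomy}(i), the vectors $e_i$, $i\in I_p$, span a space of dimension $k+2$ with $1\le k\le n-2$, and there are at least $k+3$ of them. This contradicts the second assumption. \h

\medskip
For instance, take four or more sites in $\R^3$, no three collinear and no four on a circle. Then no choice of weights produces infinitely many critical points.

\section{Solution Sets in Two Special Cases}

First let $n=2$. Suppose that all the sites lie on a line or a circle $\Gamma$, and call the components of $\Gamma\setminus\{a_1,\ldots,a_m\}$ \emph{gaps}. A gap of a line is \emph{neutral} if the total weights on its two sides are equal. For a gap of a circle, number the sites counterclockwise, starting from the gap, and let $\theta_1<\cdots<\theta_m<\theta_1+2\pi$ be their polar angles about the center. The gap is \emph{neutral} if
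$$\sum_{j=1}^m w_j\exp({\rm i}\theta_j/2)=0.$$

\begin{Theorem}\label{plane}{\rm (The planar case)} Let $n=2$. The set $S_0(P)$ is infinite if and only if the sites lie on a line or a circle $\Gamma$ having a neutral gap. If $\Sol$ is infinite, then it is a union of sites and of closures of neutral gaps of one such $\Gamma$.
\end{Theorem}
{\bf Proof.} On a gap of a line, $\nabla f$ is a unit vector multiplied by the difference of the total weights on the two sides. On a gap of a circle, identify $\R^2$ with $\C$ and consider the point with polar angle $\theta\in(\theta_m-2\pi,\theta_1)$. The unit vector from $a_j$ to this point is $-{\rm i}\exp({\rm i}(\theta+\theta_j)/2)$, so
$$\nabla f=-{\rm i}\exp({\rm i}\theta/2)\sum_{j=1}^m w_j\exp({\rm i}\theta_j/2).$$
In both cases $\nabla f$ vanishes everywhere on a neutral gap and nowhere on any other gap.

Now let $\gamma$ be a stationary arc. Since $n=2$, Proposition~\ref{dichotomy}(i) shows that $I_p=\emptyset$ for every nonreal $v_p$. By Proposition~\ref{dichotomy}(ii), $\gamma$ and the sites lie on a line or a circle $\Gamma$. This proves the first assertion. Moreover, if $\Gamma$ is a circle, then $0\notin I$, that is, $c=0$.

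If $\Sol$ is infinite, take $\gamma\subset\Sol$. It remains to show that $\Sol\subset\Gamma$. For a line this is Corollary~\ref{hull}. For a circle the optimal value is $c=0$. Apply \eqref{inversion} with a center $o\in\Gamma$. The solutions other than $o$ become solutions of a problem whose sites lie on the line $\Gamma^*$, and Corollary~\ref{hull} applies again. \h

\medskip
For $n\ge3$, an infinite solution set no longer forces the sites onto a circle, and different arcs of solutions can cross.

\begin{Example}{\rm Let $n\ge3$, let $u_1,\ldots,u_n$ be the standard basis, and put
$$g_k(x)=\tfrac12\big(\|x-u_k\|+\|x+u_k\|\big),\qquad f=g_1+\cdots+g_{n-1}-(n-2)g_n.$$
For fixed $R=\|x\|^2$ we have $g_k(x)=\varphi(x_k^2)$, where
$$\varphi(y)=\Big(\tfrac12\big(1+R+\sqrt{(1+R)^2-4y}\,\big)\Big)^{1/2}$$
is strictly decreasing and strictly concave on $[0,R]$. Hence
$$f(x)\ge\varphi(R-x_n^2)+(n-2)\big(\varphi(0)-\varphi(x_n^2)\big)\ge\varphi(R)=\max\{1,\|x\|\}\ge1.$$
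Equality holds throughout if and only if $x_n=0$, at most one coordinate of $x$ is nonzero, and $\|x\|\le1$. Thus $\Sol$ is the union of the $n-1$ segments $[-u_k,u_k]$, $k<n$.}
\end{Example}

Each single arc in this example is still straight. The last theorem restricts the shape of a single arc in $\R^3$. A branch of the continuation $C$ is called \emph{real} if it is invariant under conjugation.

\begin{Theorem}\label{space}{\rm (Arcs in space)} Let $n=3$ and let $\gamma$ be an arc contained in $\loc$. Suppose that no point $a_i$, $i\in I$, lies on two different real branches of the continuation of $\gamma$. Then $\gamma$ is contained in a circle or a line.
\end{Theorem}
{\bf Proof.} Apply \eqref{inversion} with a center that is not a site and does not lie on $C$. This reduces the theorem to the case where $c=0$ and $C$ does not pass through $\infty$.

Let $K$ be the field generated over $\C$ by the functions $x_1,x_2,x_3$ on $\gamma$. Its Riemann surface $X$ is the normalization of $C$. Let $d$ be the degree of the covering $Y\to X$. Conjugation acts on $X$, and its fixed points form finitely many disjoint analytic loops, on which $x$ is finite and real.

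\smallskip
{\bf Step 1.} \emph{The curve $C$ is nonsingular at the sites.} Let $p\in Y$ lie over $a_i$. Near $p$, each $r_j$ with $j\ne i$ is, up to sign, the analytic extension of $\|x-a_j\|$ from a neighborhood of $a_i$. So the equation $\sum_jw_j(x-a_j)/r_j=0$ takes the form
$$x=a_i+r_iG(x),$$
where $G$ is real analytic near $a_i$. We have $\la G(x),G(x)\ra=1$ near $p$, so $G(a_i)\ne0$. By the implicit function theorem, $x=\xi(r_i)$ for a real analytic germ $\xi$ with $\xi'(0)=G(a_i)$.

Thus every branch of $C$ at $a_i$ is smooth and real, and $r_i$ is a local coordinate on it. By hypothesis there is only one such branch. Denote the corresponding point of $X$ by $z_i$. It follows that $N_i=d$ for every site on $C$.

\smallskip
{\bf Step 2.} \emph{Choice of a balanced set.} Call $i$ and $j$ equivalent if $r_i/r_j\in K$. The field of $Y$ is obtained from $K$ by adjoining square roots, and two indices are equivalent exactly when its Galois group acts on $r_i$ and $r_j$ by the same character. Since $c=0$, identity \eqref{first} reads $\sum_iw_i(e_i-\Phi)/r_i=0$. Splitting it according to the characters shows that every equivalence class $J$ is balanced, with $\mu=\sum_{i\in J}w_i/r_i$.

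By Theorem~\ref{main}(i), we can fix a class $J$ with $\mu\not\equiv0$. By Lemma~\ref{poles}(iii) and Step 1, at least $3N/(2d)$ of its sites lie on $C$.

Take the loop of real points of $X$ through one of these sites. Along this loop, each $r_j^2$ is positive except for a double zero at $z_j$, if $z_j$ is on the loop. So $Y\to X$ is unramified there. Lift one turn of the loop, starting away from the sites, to a path in $Y$. On this path $r_j$ is real. It changes sign once if $z_j$ is on the loop, and otherwise it has no zero. For $i,j\in J$ the quotient $r_i/r_j\in K$ returns to its initial value. Hence the loop passes through \emph{all} the sites with index in $J$.

For $i\in J$, let $p_i$ be the point of the path over $a_i$. Choose $s_i=\pm r_i$ so that $s_i$ passes from negative to positive values at $p_i$. Since $|s_i(p_j)|=\|a_i-a_j\|$, we have
\begin{equation}\label{skew}
s_i(p_j)=-s_j(p_i)\qquad(i,j\in J).
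\end{equation}

\smallskip
{\bf Step 3.} \emph{Squared distances on $C$ are squares.} Let $V$ be the complex span of the functions $s_i$, $i\in J$. For $\rho\in V$ and $b\in E_\C$, the function $\rho^2-[b,\Phi]$ belongs to $K$. Its order at each $p\in Y$ is at least $\nu_p$, so it has at most $N/d$ poles on $X$. Since $|J|>N/d$, we obtain
\begin{equation}\label{unique}
\rho(p_i)^2=[b,e_i]\ \mbox{ for all } i\in J\quad\Longrightarrow\quad\rho^2\equiv[b,\Phi].
\end{equation}
Taking $b=0$ shows that an element of $V$ is determined by its values at the points $p_i$. So the evaluations at these points span the dual of $V$.

Let $y\in Y$ be a point at which $x$ is finite. Choose numbers $c_j$ with $\rho(y)=\sum_{j\in J}c_j\rho(p_j)$ for all $\rho\in V$, and put $\delta_y:=-\sum_{j\in J}c_js_j$. By \eqref{skew},
$$\delta_y(p_i)=s_i(y)\qquad(i\in J).$$
These values determine $\delta_y\in V$. Hence $\delta_y$ depends continuously on $y$, and $\delta_{p_i}=-s_i$. By \eqref{unique},
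\begin{equation}\label{square}
\delta_y^2=[\Phi(y),\Phi].
\end{equation}

\smallskip
{\bf Step 4.} \emph{The set $J_p$ is empty for nonreal $v_p$.} Suppose that it is not. By Proposition~\ref{dichotomy}(i), the vectors $e_i$, $i\in J_p$, span the three-dimensional space $U=\{v_p,\bar v_p\}^\perp$. By \eqref{conj}, the form is nondegenerate on $U$ and $E_\C=\C v_p\oplus U\oplus\C\bar v_p$. Near $p$ write
$$\Phi=g\cdot(v_p+u+\beta\bar v_p),$$
where $g$ is meromorphic, $u$ has values in $U$, and $u$ and $\beta$ vanish at $p$. The equation $[\Phi,\Phi]=0$ gives $2\beta[v_p,\bar v_p]=-[u,u]$. Since $x$ is not constant, $u$ has a finite order $\ell\ge1$ at $p$, and $\beta=O(t^{2\ell})$. As the $e_i$, $i\in J_p$, span $U$, there is $i\in J_p$ such that
\begin{equation}\label{order}
\ord_p(s_i^2/g)=\ord_p[e_i,u]=\ell .
\end{equation}

The curve $C$ contains the point $\C\bar v_p$, so $[\Phi(y),v_p]\ne0$ for all but finitely many $y$. For such $y$, identity \eqref{square} shows that $\delta_y^2/g$ equals a nonzero constant plus $O(t^\ell)$. In particular, $g$ has a meromorphic square root near $p$, and $\delta_y$ belongs to
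$$V':=\{\rho\in V\mid\rho/\sqrt g=\mbox{constant}+O(t^\ell)\}.$$
This is a linear subspace of the finite-dimensional space $V$, so it is closed. Letting $y\to p_i$ gives $s_i\in V'$. But by \eqref{order} the function $s_i/\sqrt g$ has order $\ell/2$, which lies strictly between $0$ and $\ell$. This is a contradiction.

\smallskip
Proposition~\ref{dichotomy}(ii) now shows that $\gamma$ lies on a generalized circle. \h

\end{document}
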